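# The minimal information criterion penalty for tuning SCAD-penalized empirical likelihood in linear models with a diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** Penalized empirical likelihood selects variables without a parametric error law, provided that it is well tuned. Zheng and Wu (2020) proved that a generalized information criterion (GIC) with penalty $C_n\gg\log p$ per variable tunes it consistently when the number $p$ of predictors is at most a power of $n$ below $n^{1/2}$. We determine how large a diverging $C_n$ has to be. We assume bounded eigenvalues, a minimum signal condition, and that the information for each irrelevant coefficient stays away from one critical value. The GIC is then consistent once $C_n$ exceeds an explicit number $C_n^*\le 2\log p$ by a fixed factor, and $C_n^*$ can be bounded. This holds under $q\ge4$ moments when $p=o(n^{1/2-1/q}/\log n)$. It also holds up to $p=o(n/\log^3n)$ for Gaussian predictors, a positive fraction of them irrelevant, with independent sub-Gaussian errors. In the first setting, for signals of larger order than $\sqrt{p/n}$, the GIC fails when $C_n$ is a fixed factor below $C_n^*$.

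## 1. Introduction

Empirical likelihood (EL) provides likelihood-type inference for a linear model from its moment equations alone (Owen, 1991). Tang and Leng (2010) combined it with the SCAD penalty of Fan and Li (2001) and proved an oracle property for the resulting penalized empirical likelihood (PEL) in growing dimension. Chang et al. (2018) reached higher dimensions by also penalizing the Lagrange multiplier. For the unpenalized ratio at the true parameter, Shen and Xu (2026) obtained a normal limit when $p=o\{(n/\log n)^{2/3}\}$.

An oracle property is usable only if the data can find a suitable tuning parameter. For least squares and parametric likelihoods, consistent information criteria were given by Wang et al. (2009), Kim et al. (2012) and Fan and Tang (2013). In subset selection, a charge of $2\log p$ per variable goes back to Foster and George (1994); see also Chen and Chen (2008). Other criteria based on EL appear in Ando and Sueishi (2019) and Chen et al. (2022).

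The closest work is Zheng and Wu (2020). They proved consistency of a GIC for the PEL when $\log p\ll C_n\ll\sqrt n$ and $p^2=o(n^{1-1/(4k)})$ for a fixed $k$. They assumed sub-Gaussian estimating functions, and that every underfitted model has a log EL ratio of order $n$.

We strengthen their theorem in three ways. First, we replace those two assumptions by finite moments and a signal condition that allows vanishing coefficients. Second, for Gaussian predictors and sub-Gaussian errors we let $p$ come within logarithmic factors of $n$. Third, we find the threshold for $C_n$. It depends only on the diagonal of an information matrix, whatever the correlation pattern and whether or not the objective is convex. All results concern global minimizers of the PEL.

Several ideas are borrowed. That a spurious variable entering a lasso path improves the fit by only a bounded amount underlies the test of Lockhart et al. (2014). Splitting a support along a graph of strong correlations follows Jin et al. (2014), and we control weak correlations by a version of Maurey's sampling argument (Pisier, 1981). We use leave-one-out bounds, as do El Karoui et al. (2013) and Shen and Xu (2026). The projection in the proof of Lemma 2 is related to the truncation method of Lyubarskii and Vershynin (2010).

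Section 2 states the result and outlines its proof, Section 3 gives two examples, and the Appendix contains the proofs.

## 2. GIC for penalized empirical likelihood

### 2.1. The estimator in the linear model

Let $Y_i=X_i^T\beta_0+\epsilon_i$ for $i=1,\dots,n$. The pairs $(X_i,\epsilon_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. with $E(X_i\epsilon_i)=0$. Their law may depend on $n$, and $p\to\infty$. The support of $\beta_0$ is $\alpha_0=\{1,\dots,d\}$ with $1\le d<p$. Put $m=p-d$ and $\beta_*=\min_{j\le d}|\beta_{0j}|$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

With $U_i(\beta)=X_i(Y_i-X_i^T\beta)$ and $\log x=-\infty$ for $x\le0$, the negative log EL ratio is
$$\ell_c(\beta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^TU_i(\beta)\}\in[0,\infty].\tag{1}$$
For $\tau\ge0$, let $\hat\beta_\tau$ be any global minimizer of
$$\ell_c(\beta)+n\sum_{j=1}^pp_\tau(|\beta_j|).\tag{2}$$
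One exists if the design has full column rank, since $\ell_c$ is then lower semicontinuous, tends to infinity with $|\beta|$, and vanishes at the least squares estimate.

The SCAD penalty has $p_\tau(0)=0$ and $p_\tau'(x)=\min\{\tau,(a\tau-x)_+/(a-1)\}$ for a fixed $a>2$. It is concave in $x$ and nondecreasing in $x$ and $\tau$. It equals $\tau x$ for $x\le\tau$ and $(a+1)\tau^2/2$ for $x\ge a\tau$. Also $np_\tau(x/\sqrt n)=p_{\sqrt n\tau}(x)$, and checking its three pieces gives
$$\tau x-\frac{x^2}{2(a+1)}\le p_\tau(x)\le\tau x.\tag{3}$$

### 2.2. The GIC selector and its critical penalty

Let $df(\beta)$ be the number of nonzero entries of $\beta$, and let $\alpha_\tau$ be the support of $\hat\beta_\tau$. The criterion of Zheng and Wu (2020) is
$$\mathrm{GIC}(\beta)=2\ell_c(\beta)+C_n\,df(\beta),\tag{4}$$
and $\hat\tau$ minimizes $\mathrm{GIC}(\hat\beta_\tau)$ over $\tau\ge0$. The event $\{\alpha_{\hat\tau}=\alpha_0\}$ means that the minimum is attained and that every minimizer gives $\alpha_0$.

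Set $\Sigma=E(X_iX_i^T)$, $V=E(\epsilon_i^2X_iX_i^T)$ and $H=\Sigma V^{-1}\Sigma$. Partition $H$ after its first $d$ rows and columns, and let
$$G=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad h_j=G_{jj}\quad(j=1,\dots,m).$$
For independent errors of variance $\sigma^2$, the number $\sigma^2h_j$ is the mean squared residual of predictor $d+j$ after regression on the relevant predictors. Call $j$ *soft* if $(a+1)h_j>1$ and *hard* if $(a+1)h_j<1$. Define
$$\Phi(x)=\frac1m\sum_{j=1}^m\exp\Big[\frac x2\Big\{1-\frac1{(a+1)h_j}\Big\}\Big],\qquad C_n^*=\max\{x\in[0,2\log m]:\Phi(x)\le1\}.\tag{5}$$

To motivate (5), put $x=(a+1)n\tau^2$. A soft variable enters the path with probability about $\exp[-x/\{2(a+1)h_j\}]$, and shrinkage keeps its effect on $2\ell_c$ bounded. A hard variable enters by a jump, with probability about $e^{-x/2}$, and lowers $2\ell_c$ by about $x$. The GIC is misled if jumps occur, and outnumber the soft entries, at some $x>C_n$.

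### 2.3. Theoretical property

We use the following assumptions.

**(A1)** The eigenvalues of $\Sigma$ and $V$ are bounded away from zero and infinity.

**(A2)** One of two cases holds.

- **(i)** For a fixed $q\ge4$, $\sup_{|v|=1}E[(1+|v^TX_i|)^q(1+|\epsilon_i|)^q]=O(1)$. With $M=n^{1/q}$, we have $pM\log n=o(\sqrt n)$.
- **(ii)** $X_i\sim N(0,\Sigma)$ is independent of $\epsilon_i$, with $E\epsilon_i=0$, $E\epsilon_i^4=O(1)$ and $\limsup d/p<1$. For some $M=M_n\ge1$, we have $P(\max_i|\epsilon_i|\le M)\to1$ and $pM^4\log n=o(n)$.

In both cases put $\rho_n=M(p\log n/n)^{1/2}$.

**(A3)** $C_n\to\infty$, and one of the following holds:

- $dC_n=o(n)$ and $n\beta_*^2\gg M^4\log p+M^2C_n$;
- case (i) holds, $dC_n\rho_n^2\to0$, and $n\beta_*^2\gg\log p+C_n$.

**(A4)** $\min_j|(a+1)h_j-1|$ is bounded away from zero.

Case (i) permits heteroscedastic errors. If $C_n=O(\log p)$ in that case, the signal condition is just $\beta_*\gg\sqrt{\log p/n}$. Case (ii) allows $p=o(n/\log^3n)$ for sub-Gaussian errors and $p=o(n/\log n)$ for bounded errors.

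**Theorem 1.** *Assume (A1)–(A3), and fix $\delta\in(0,1)$.*

*(a) If $C_n\ge(2+\delta)\log m$, then $P(\alpha_{\hat\tau}=\alpha_0)\to1$.*

*(b) If (A4) holds and $C_n\ge(1+\delta)C_n^*$, then $P(\alpha_{\hat\tau}=\alpha_0)\to1$.*

*(c) If (A4) and case (i) hold, $n\beta_*^2\gg p$, and $C_n\le(1-\delta)C_n^*$, then with probability tending to one no minimizer of the GIC gives $\alpha_0$.*

We do not prove the converse (c) in case (ii), and we do not treat bounded $C_n$ or find the threshold when (A4) fails. In case (i), consistency also holds for $d=p$, by the proof of (a) with the irrelevant coordinates absent. The next result therefore shows that (a) contains the earlier theorem.

**Proposition 1.** *The hypotheses of Theorem 1 of Zheng and Wu (2020), with the errors understood to be independent of the predictors, imply (A1), (A2)(i) and (A3).*

We now outline the proof. From here on, $c$ and $K$ are positive constants that may change from line to line. Statements about random quantities hold with probability tending to one, and $O_p$ and $o_p$ terms are uniform over the stated ranges.

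Put $M_*=1$ in case (i) and $M_*=M$ in case (ii). Let $\kappa=c\eta/M_*^2$ with $c$ small, where $\eta\to0$ so slowly that
$$\eta\min(C_n,\sqrt{\log p})\to\infty,\qquad n\beta_*^2\gg\kappa^{-2}\log p+\kappa^{-1}C_n,\tag{6}$$
and that $p\rho_n^2=o(\eta^5)$ in case (i) and $M\rho_n=o(\eta^2)$ in case (ii).

The first lemma rules out distant parameter values. Let $J(\beta)=\#\{j\le d:|\beta_j|\le\beta_*/4\}$.

**Lemma 1.** *Under (A1)–(A3), uniformly in $\beta\in\mathbb R^p$,*
$$\min(n|\beta-\beta_0|^2/M^2,\,n)+\min(n|\beta-\beta_0|^2,\,\rho_n^{-2})=O_p\{\ell_c(\beta)+p\},\tag{7}$$
*and $(C_n+\log p)J(\beta)=o_p\{\ell_c(\beta)+p\}$.*

The second lemma reduces $\ell_c$ to a Gaussian quadratic. Write $|b|_G^2=b^TGb$. Let $b_A$ be $b$ with its entries outside $A$ set to zero.

**Lemma 2.** *Under (A1)–(A3), there are a random $\beta^\circ$ supported in $\alpha_0$ and a random $z\in\mathbb R^m$ with the following properties.*

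*(a) $\ell_c(\beta^\circ)+n|\beta^\circ-\beta_0|^2=O_p(p)$ and $|\beta^\circ-\beta_0|_\infty=O_p(\sqrt{\log p/n})$.*

*(b) On an enlarged probability space, $|z-\varsigma Z|=o_p(1/\sqrt{\log p})$, where $Z\sim N(0,G)$ and $\varsigma=1+o_p(1)$ is a scalar.*

*(c) Write $u=(u_1,b)\in\mathbb R^d\times\mathbb R^m$ and $D(u)=\ell_c(\beta^\circ+u/\sqrt n)-\ell_c(\beta^\circ)$. On $\mathcal U=\{|u|^2\le M_*^2p/\eta\}$,*
$$D(u)\ge-z^Tb+\tfrac12|b|_G^2-o_p(|b|^2)+\kappa|u|^2-K\min_{|A|\le\eta m}|b_{A^c}|^2,\tag{8}$$
$$D(u)\le-z^Tb+\tfrac12u^THu+o_p(|u|^2).\tag{9}$$
*In case (i), the last term of (8) is absent, $\nabla D(0)=-(0,z)$, and $\|\nabla^2D-H\|=O_p(\eta^2)$ on $\mathcal U$.*

For $t=\sqrt n\tau$, define
$$P_t(b)=\sum_jp_t(|b_j|),\qquad Q_t(b)=z^Tb-\tfrac12|b|_G^2-P_t(b),\qquad\chi_A=\sup\{z^Tb_A:|b_A|_G\le1\}.$$
Let $y_j=\mathrm{sign}(z_j)(|z_j|-t)_+$, $\nu(t)=\sum_jP(|Z_j|>t)$ and $\tilde\nu=\nu(t/\varsigma)$. The remaining lemmas also assume (A1)–(A3).

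**Lemma 3.** *Fix $\delta\in(0,1)$.*

*(a) Uniformly in nonempty $A$, $\chi_A^2\le|A|\{(2+\delta)\log(m/|A|)+O_p(1)\}$.*

*(b) Uniformly in $1\le t\le K\sqrt{\log p}$, $t^2|y|^2+t^4|y|_4^4=O_p(\tilde\nu)$ and $\tilde\nu=O_p(1+t^2|y|^2)$.*

*(c) If $t\to\infty$ is deterministic and $\limsup(a+1)t^2/\log m<2$, then some $b'$ with $|b'|^2=O_p(m)$ has $Q_t(b')-c|b'|^2\ge me^{-(1+\delta)(a+1)t^2/2}$.*

The last lemma splits $Q_t$ into clusters that hardly interact. It is the reason why only the diagonal of $G$ appears in (5).

**Lemma 4.** *Let $t_0\to\infty$ and $L_1,\dots,L_m\ge c$ be deterministic, and fix $\delta\in(0,1)$. The following holds simultaneously for all $t\ge t_0$ and all $b$ with $|b|^2\le t^3\bar k$, where $\bar k=df(b)+me^{-(a+1)t^2}$. There is a family $\mathcal C$ of disjoint subsets of the support of $b$, not depending on $\delta$ or the $L_j$, such that, with $\bar b=\sum_{I\in\mathcal C}b_I$,*
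$$Q_t(b)\le\sum_{I\in\mathcal C}Q_t(b_I)-c|b-\bar b|^2+K|b|^2/t+t^{-3}\bar k.\tag{10}$$
*Call $I\in\mathcal C$ rare if $\chi_I^2>t^2\min_{j\in I}L_j$. Then*
$$\sum_{I\text{ rare}}\chi_I^2\le\sum_je^{-(1-\delta)t^2L_j/2}.\tag{11}$$

To prove consistency we first show that $\beta^\circ$ lies on the path. We then exclude every other point of the path whose GIC is at least as small. For small $t$, such a point would have too few variables to minimize (2). For intermediate $t$, soft variables dominate and the gain in fit per variable is bounded. For large $t$, the SCAD penalty exceeds any possible gain.

## 3. Examples

### 3.1. Example 1

Let $X_i$ be Gaussian with $\Sigma_{jl}=2^{-|j-l|}$, let the errors be independent $N(0,\sigma^2)$, and take $a=3.7$ and $d\le p/2$. The earlier theorem does not apply, because a product of independent normal variables is not sub-Gaussian. Here $h_j=(1-4^{-j})/\sigma^2$.

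If $\sigma^2=1$, every index is soft and $C_n^*=0$. Even $C_n=\log\log n$ is then consistent, provided that $p=o(n/\log^3n)$ and $n\beta_*^2\gg\log^3n$. If $\sigma^2>4.7$ is fixed, every index is hard and $C_n^*=2\log m$. By Theorem 1(c), the constant 2 in part (a) cannot be lowered.

### 3.2. Example 2

Assume (A4). Suppose that a fraction $f_n>0$ of the indices have $(a+1)h_j=w$ for a fixed $w>1$, and that the others are hard. If $f_n$ is bounded away from zero, then $C_n^*=O(1)$. If $f_n\to0$, then (5) gives
$$C_n^*\sim2\min\Big\{\log m,\ \frac w{w-1}\log\frac1{f_n}\Big\}.$$
Thus the threshold can have any order between $1$ and $\log m$.

## 4. Appendix

Put $x_i=\Sigma^{-1/2}X_i$, $\theta=\Sigma^{1/2}(\beta-\beta_0)$ and $e_i=1+|\epsilon_i|$. For $v\in\mathbb R^p$ write $v[i]=x_i^Tv$, so that $\ell_c=\sup_\lambda\sum_i\log\{1+\lambda[i](\epsilon_i-\theta[i])\}$. Let $\xi$, $S_n$ and $\Omega_n$ be the sample means of $x_i\epsilon_i$, $x_ix_i^T$ and $\epsilon_i^2x_ix_i^T$, and let $\Omega=E\Omega_n$. Then
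$$\begin{gathered}|\xi|=O_p(\sqrt{p/n}),\qquad\max_ie_i=O_p(M),\qquad\max_ie_i|x_i|=O_p(\sqrt n\rho_n),\\ \|S_n-I\|+\|\Omega_n-\Omega\|=O_p(\rho_n).\end{gathered}\tag{12}$$

The first line follows from Markov's inequality and, in case (ii), Gaussian tails. For the second, let $W_i\in\mathbb R^p$ be independent with $\|n^{-1}\sum EW_iW_i^T\|\le K$. Symmetrization and the lemma of Rudelson (1999) give
$$E\Big\|n^{-1}\sum(W_iW_i^T-EW_iW_i^T)\Big\|\le K(B+B^2),\qquad B^2=n^{-1}\log p\;E\max_i|W_i|^2.$$
In case (ii), apply this conditionally on the errors and use $n^{-1}\sum\epsilon_i^2=\sigma^2+O_p(n^{-1/2})$, where $\sigma^2=E\epsilon_i^2$.

The convex function $\psi(x)=x-\log(1+x)\ge0$ satisfies $\psi(x)\le\min(x^2,|x|)$ for $x\ge-1/2$.

### Proof of Lemma 1

Let $v=\theta/|\theta|$, $0<r\le|\theta|$ and $\zeta>0$. For $\lambda=-\zeta rv$,
$$\lambda[i](\epsilon_i-\theta[i])\ge\Delta_i:=\zeta r^2v[i]^2-\zeta rv[i]\epsilon_i.$$
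If every $\Delta_i\ge-1/2$, the bound on $\psi$ gives
$$\frac{\ell_c}{n\zeta r^2}\ge v^TS_nv-\frac{|\xi|}r-4\zeta v^T\Omega_nv-\frac4n\sum_iv[i]^2\min(\zeta r^2v[i]^2,1).\tag{13}$$

For a constant $c_0$ we have $x^2\min(c_0x^2,1)=x^2-x^2(1-c_0x^2)_+$, and the last function is Lipschitz. By (12), symmetrization and contraction, the sample mean of $v[i]^2\min(c_0v[i]^2,1)$ is within $o_p(1)$ of its expectation, uniformly in unit $v$. That expectation is at most $Kc_0$. Hence, for small $c_0$, the right side of (13) is at least $1/2$ whenever $\zeta\le c_0$, $\zeta r^2\le c_0$ and $r\ge4|\xi|$. Allowing also for $r<4|\xi|$, we get $n\zeta r^2\le2\ell_c+16n|\xi|^2$.

Let $\hat M=\max_ie_i$. First take $\zeta=c_0/\hat M^2$ and $r=\min(|\theta|,\hat M)$, which is allowed because $\Delta_i\ge-\zeta\epsilon_i^2/4$. Next take $\zeta=c_0$ and $r=\min\{|\theta|,1,1/\max_ie_i|x_i|\}$, for which $\Delta_i\ge-c_0$. With (12), these two choices give (7).

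Finally, $J(\beta)\le\min(d,2|\beta-\beta_0|^2/\beta_*^2)$. By (A2), $d\log p=o(n)$, and $d\rho_n^2\log p\to0$ in case (i). Under either alternative in (A3), $(C_n+\log p)J(\beta)$ is therefore $o(1)$ times the left side of (7). ∎

### Proof of Lemma 2

Let $\mathcal E=\Sigma^{1/2}(\mathbb R^d\times\{0\})$, and let $\Pi$ be the orthogonal projection on $\mathcal E^\perp$.

*Step 1: a truncated saddle problem.* Write
$$\log\{1+s(\epsilon_i-s')\}=s\epsilon_i-ss'-s^2\epsilon_i^2/2+R_i(s,s').$$
As a function of $(e_is,e_is')$, the remainder $R_i$ vanishes at the origin with its first two derivatives. Its third derivatives are uniformly bounded near the origin.

Multiply $R_i$ by a fixed smooth cutoff evaluated at $(e_is,e_is')/\eta$, equal to one on $[-1,1]^2$ and zero outside $[-2,2]^2$. Call the resulting modification of the logarithm $f_i$. Put
$$F(\lambda,\theta)=n^{-1}\sum_if_i(\lambda[i],\theta[i]),\qquad|(\lambda,\theta)|_*=\max_ie_i(|\lambda[i]|+|\theta[i]|).$$
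The truncated remainder has second derivatives at most $Ke_i^2\min\{\eta,e_i(|s|+|s'|)\}$. So, uniformly on $\mathbb R^{2p}$,
$$\left\|\nabla^2F+\begin{pmatrix}\Omega&I\\I&0\end{pmatrix}\right\|=O_p\big(\rho_n+\min\{\eta,|(\lambda,\theta)|_*\}\big).\tag{14}$$

The compression of this block matrix to $\mathbb R^p\times\mathcal E$ has a bounded inverse. By the contraction mapping theorem, the gradient of $F$ on that subspace is a bi-Lipschitz bijection. Its value at the origin is $(\xi,0)$, so its unique zero $(\lambda^\circ,\theta^\circ)$ has norm at most $K|\xi|$. Set $\beta^\circ=\beta_0+\Sigma^{-1/2}\theta^\circ$. Here and below, a stationary point is defined as zero on samples where it does not exist uniquely.

By (14), $F(\cdot,\theta)$ has a unique maximizer $\lambda(\theta)$, which is Lipschitz in $\theta$. The function $\tilde\ell(\theta)=nF(\lambda(\theta),\theta)$ has Hessian $n\{\Omega^{-1}+o_p(1)\}$ everywhere, and $\theta^\circ$ minimizes it over $\mathcal E$.

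*Step 2: the truncation is inactive at the solution.* Deleting the $i$th term of $F$ changes its Hessian by at most $Ke_i^2|x_i|^2/n=O_p(\rho_n^2)$. The new stationary point $(\lambda^{(i)},\theta^{(i)})$ is independent of observation $i$, and its norm is $O_p(\sqrt{p/n})$ uniformly in $i$.

Let $A_i=e_i(|\lambda^{(i)}[i]|+|\theta^{(i)}[i]|)$. A union bound, using $q$th moments in case (i) and Gaussian tails in case (ii), gives $\max_iA_i=O_p(\rho_n)$. The restricted gradient of $F$ at $(\lambda^{(i)},\theta^{(i)})$ has norm at most $Ke_i|x_i|(1+A_i)/n$. The distance from this point to $(\lambda^\circ,\theta^\circ)$ obeys the same bound. Consequently
$$|(\lambda^\circ,\theta^\circ)|_*\le\max_i\{A_i+Ke_i^2|x_i|^2(1+A_i)/n\}=O_p(\rho_n).\tag{15}$$

Put $r_i=\epsilon_i-\theta^\circ[i]$, $w_i=(1+\lambda^\circ[i]r_i)^{-1}$, $W=\sum w_ix_ix_i^T$ and $g=W\lambda^\circ$. Then $w_i=1+O_p(\rho_n)$ and $\|W/n-I\|=O_p(\rho_n)$. By (15), the stationarity equations are those of the untruncated problem:
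$$\sum_iw_ir_ix_i=0,\qquad g\perp\mathcal E.$$
In particular, $\ell_c(\beta^\circ)\le\sum\lambda^\circ[i]r_i=O_p(p)$. Define $z$ by $(0,z)=\Sigma^{1/2}g/\sqrt n$.

*Step 3: parts (a) and (b).* Let $\lambda^L\perp\mathcal E$ and $\theta^L\in\mathcal E$ solve $\Omega\lambda^L+\theta^L=\xi$. Both are bounded linear functions of $\xi$. Block inversion shows that $\sqrt n\Sigma^{1/2}\lambda^L$ has covariance $\mathrm{diag}(0,G)$. By (14) and (15),
$$|g/n-\lambda^L|+|\theta^\circ-\theta^L|=O_p(\rho_n\sqrt{p/n}).\tag{16}$$

In case (i) we use Theorem 1 of Bonis (2020). For i.i.d. centered isotropic $W_i\in\mathbb R^p$, it bounds the 2-Wasserstein distance between $n^{-1/2}\sum W_i$ and $N(0,I)$ by
$$14\,p^{1/4}n^{-1/2}\|E(W_1W_1^T|W_1|^2)\|_{HS}^{1/2}.$$
For $W_i=\Omega^{-1/2}x_i\epsilon_i$, the matrix has operator norm $O(p)$, so the bound is $O(p/\sqrt n)$. Both this and $\rho_n\sqrt p$ are $o(1/\sqrt{\log p})$. Hence (16) gives (b) with $\varsigma=1$, and also the sup-norm bound in (a).

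In case (ii), the construction is equivariant under orthogonal maps of the $x_i$ that preserve $\mathcal E$. So $g$ is spherically distributed in $\mathcal E^\perp$, and $\theta^\circ$ is spherically distributed in $\mathcal E$. Here $\lambda^L=\Pi\xi/\sigma^2$ is Gaussian given the errors, and $m\asymp p$. Thus (16) gives $|g|^2=\{1+o_p(1)\}nm/\sigma^2$. Attaching an independent chi-distributed length to the direction of $g$ proves (b).

Likewise, $\nabla\tilde\ell(0)$ is spherically distributed in $\mathbb R^p$ and has norm $O_p(\sqrt{np})$. Its projection on $\mathcal E$ is therefore $O_p(\sqrt{nd})$, and strong convexity gives $|\theta^\circ|=O_p(\sqrt{d/n})$. Concentration on the unit sphere of $\mathcal E$ now gives the sup-norm bound.

*Step 4: part (c) in case (i).* On $\mathcal U$, (12) and (15) give
$$|(\lambda(\theta),\theta)|_*=O_p\{\rho_n(1+|u|)\}=O_p(\eta^2).$$
So $\lambda(\theta)$ is a stationary point of the untruncated concave problem, and $\ell_c=\tilde\ell$. The Hessian bound follows from (14). It implies (9), and it implies (8) because $u^THu\ge(1-\eta)|b|_G^2+c\eta|u|^2$.

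*Step 5: a projection bound in case (ii).* Put $\omega=\eta/M$ and $\mathcal T=\{\Pi\Sigma^{1/2}(0,b):df(b)\le\eta m\}$. The singular values of an $N\times k$ standard Gaussian matrix with $k\le N$ lie within $\sqrt k+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound gives, for all $B\subset\{1,\dots,n\}$ and all $v$,
$$\sum_{i\in B}v[i]^2\le K(p+|B|\log n)|v|^2.\tag{17}$$
For $v\in\mathcal T$, a further union bound over supports replaces $p$ by $m\eta\log(e/\eta)$. In the same way, for all $\gamma\in\mathbb R^B$,
$$\Big|\sum_{i\in B}\gamma_i\Pi x_i\Big|^2\ge\frac m4|\gamma|^2\quad\text{if }|B|\log n\le cm.\tag{18}$$

Suppose that $|v|^2\le KM^2p/(n\eta)$, so that $|v|^2\log n=o(\omega^2)$. Let $B(v)=\{i:|v[i]|\ge\omega\}$. Since $\omega^2|B(v)|\le\sum_{B(v)}v[i]^2$, the term $|B|\log n$ in (17) can be absorbed on the left. Hence $|B(v)|\log n=o(p)$. If also $v\in\mathcal T$, then $\sum_{B(v)}v[i]^2=o(m)|v|^2$.

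Let $v'$ be the projection of such a $v\in\mathcal T$ on the polytope $\mathcal K=\{w\in\mathcal E^\perp:\max_i|w[i]|\le\omega\}$. Then $|v'|\le|v|$, and $v-v'=\sum_{B(v')}\gamma_i\Pi x_i$ with $\gamma_iv'[i]=|\gamma_i|\omega$. By (18),
$$|v-v'|^2\le\sum_i|\gamma_i|(|v[i]|-\omega)_+\le\frac{2|v-v'|}{\sqrt m}\,o(\sqrt m)|v|.$$
Thus $\mathrm{dist}(v,\mathcal K)=o(|v|)$. Now let $u\in\mathcal U$ and $\vartheta=\Sigma^{1/2}u/\sqrt n$. Distance to $\mathcal K$ is 1-Lipschitz, so
$$n\,\mathrm{dist}^2(\Pi\vartheta/\sigma^2,\mathcal K)\le o(|b|^2)+K\min_{|A|\le\eta m}|b_{A^c}|^2.\tag{19}$$

*Step 6: part (c) in case (ii).* Write $\lambda=\lambda^\circ+\mu$ and $\Delta_i=w_i\{\mu[i]r_i-(\lambda^\circ[i]+\mu[i])\vartheta[i]\}$. The stationarity equations give the exact identity
$$D(u)+z^Tb=\sup_\mu\Big\{-\mu^TW\vartheta-\sum_i\psi(\Delta_i)\Big\}.\tag{20}$$
By (12) and (15), $|r_i|\le2M$, $|\lambda^\circ[i]|\le\omega$, and $n^{-1}\sum r_i^2x_ix_i^T=\sigma^2I+o_p(1)$.

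For the lower bound, let $v$ be the projection of $\Pi\vartheta/\sigma^2$ on $\mathcal K$. Put $\zeta=\eta/M^2$ and take $\mu=-v-\zeta\vartheta$. Then
$$\Delta_i/w_i=-v[i]r_i+(v[i]-\lambda^\circ[i]-\zeta r_i)\vartheta[i]+\zeta\vartheta[i]^2.$$
The coefficient of $\vartheta[i]$ is at most $4\omega$ in absolute value, so $\Delta_i/w_i\ge-6\eta$ for every $i$. Off $B(\vartheta)$ we have $|\Delta_i|\le K\eta$ and
$$\psi(\Delta_i)\le(\tfrac12+K\sqrt\eta)v[i]^2r_i^2+K\sqrt\eta\,\zeta\vartheta[i]^2.$$
On $B(\vartheta)$ we have $\psi(\Delta_i)\le K(M^2v[i]^2+\zeta\vartheta[i]^2)$. By (17), these terms sum to $o(n)(|v|^2+\zeta|\vartheta|^2)$. Replacing $W$ by $nI$ has an error of the same order in probability, since $\rho_n=o(\sqrt\zeta)$. So (20) is at least
$$n\{v^T\vartheta-\tfrac12\sigma^2|v|^2-o_p(|v|^2)+\tfrac12\zeta|\vartheta|^2\}.$$
Here $n|v|^2\le K|b|^2$, and
$$n(v^T\vartheta-\tfrac12\sigma^2|v|^2)=\tfrac12|b|_G^2-\tfrac12n\sigma^2|v-\Pi\vartheta/\sigma^2|^2.$$
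With (19), this proves (8).

For the upper bound, delete the indices in $B(\vartheta)$ from the sum in (20). This gives a concave majorant $\varphi(\mu)$ with $\varphi(0)\ge-o_p(n|\vartheta|^2)$. For $|\mu|\le4|\vartheta|/\sigma^2$, delete $B(\mu)$ as well. The remaining indices have $\Delta_i/w_i=\mu[i]r_i+O(\omega)\vartheta[i]=O(\eta)$. By (17), the deleted indices contribute at most $KM^2p|\mu|^2=o(n|\mu|^2)$ to $\sum\mu[i]^2r_i^2$. Therefore
$$\varphi(\mu)\le n\{|\mu||\vartheta|-\tfrac12\sigma^2|\mu|^2+o_p(|\vartheta|^2)\}.$$
On the boundary of the ball this is less than $\varphi(0)$. By concavity the supremum of $\varphi$ is attained inside the ball, so it is at most $\{1+o_p(1)\}n|\vartheta|^2/(2\sigma^2)$. This is (9). ∎

### Proof of Lemma 3

If $z$ is replaced by $Z$, then $\chi_A^2$ is chi-squared with $|A|$ degrees of freedom. By Lemma 2(b), there is an event $\mathcal A$ of probability tending to one such that, for each fixed $\delta>0$, all large $n$ and all nonempty $A$,
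$$E\{1_{\mathcal A}e^{(1-\delta)\chi_A^2/2}\}\le K_\delta^{|A|}.\tag{21}$$
Part (a) follows by a union bound, since $\binom mk\le(em/k)^k$.

Next let $N$ count which of the events $\{|Z_j|>t_j\}$ occur, where the $t_j$ are deterministic, and let $\pi_j$ be their probabilities. The indicators are even functions of $Z_j$, so their Hermite expansions have no linear term. Their covariances are therefore at most $KG_{jl}^2\sqrt{\pi_j\pi_l}$. Since $\sum_lG_{jl}^2\le K$,
$$\mathrm{var}(N)\le K\,EN.\tag{22}$$

For (b), let $N(t)=\#\{j:|Z_j|>t\}$ and fix a large $L$. Apply Chebyshev's inequality at the points where $\nu(t)=2^{-i}m\ge L$, and Markov's inequality at the point where $\nu(t)=1/L$. By monotonicity, with probability at least $1-K/L$,
$$\nu(t)/4-L\le N(t)\le6L^2\nu(t)\quad\text{for all }t\ge0.$$
Also $-\nu'(t)/\nu(t)\asymp1+t$. By Lemma 2(b), the count $N_z(t)$ for $z$ satisfies the same bounds up to constants, with $\nu(t/\varsigma)$ in place of $\nu(t)$, for $1\le t\le K\sqrt{\log p}$. For large $K$ it is zero beyond this range. Part (b) now follows from
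$$|y|_r^r=\int_0^\infty rx^{r-1}N_z(t+x)\,dx,\qquad t^2|y|^2\ge N_z(t+1/t).$$

For (c), fix a small $\delta_1>0$. Let $N$ count the $j$ with $|Z_j|>(1+2\delta_1)t\sqrt{(a+1)h_j}$. Then $EN\to\infty$, so (22) gives $N\ge me^{-(1+\delta)(a+1)t^2/2}$ and $Nt^2=O_p(m)$. For each such $j$, the vector with the single entry $\mathrm{sign}(Z_j)\,t\sqrt{(a+1)/h_j}$ has $Q_t\ge\delta_1t^2$. Form $b'$ by keeping each of these entries independently with probability $f$. The average of $Q_t(b')-c|b'|^2$ is at least $Nt^2(f\delta_1-Kf^2-Kcf)$. For small constants $f$ and $c$ this exceeds $N$, so some realization proves (c). ∎

### Proof of Lemma 4

Let $s=\lfloor t\rfloor$. The events below depend on $t$ only through $s$. On $\mathcal A$ they fail with probability $O(s^{-2})$, so they hold simultaneously for all $t\ge t_0$.

Join $j\ne l$ by an edge if $|G_{jl}|>s^{-40}$. Degrees are at most $Ks^{80}$, so each vertex lies in at most $(Ks^{80})^k$ connected sets of size $k$. Let $G^w$ be $G$ with its diagonal and its edge entries set to zero. The removed entries have absolute row sums at most $Ks^{40}$, so $\|G^w\|\le Ks^{40}$. Call a connected set $I$ *heavy* if $|z_I|^2\ge c_1s|I|$, where the constant $c_1$ is fixed in Step 3.

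*Step 1: rare sets.* If $I\ni j$ is heavy and $\chi_I^2\ge s^2L_j$, then
$$\chi_I^2\le K\exp\{(1-\delta/4)\chi_I^2/2-(1-3\delta/4)s^2L_j/2-cs|I|\}.$$
Take expectations using (21), sum over $j$ and connected $I\ni j$, and apply Markov's inequality. This proves (11) with the sum taken over all rare heavy sets. The choice $L_j=s$, $\delta=1/2$ also shows that the heavy sets with $\chi_I^2>s^3$ have $\sum\chi_I^2\le me^{-s^3/4}$.

*Step 2: weak entries.* Let $R$ range over unions of disjoint heavy sets. By (21), a fixed set $U$ is such a union, on $\mathcal A$, with probability at most $e^{-2cs|U|}$. Fix a set $T$. The heavy sets in $R$ that meet $T$ can be specified by choosing at most one connected set at each vertex of $T$. Hence
$$P(\mathcal A,\ |R\cap T|\ge w\text{ for some }R)\le e^{-csw}\Big\{1+\sum_{k\ge1}(Ks^{80}e^{-cs})^k\Big\}^{|T|}\le\exp(-csw+e^{-cs/2}|T|).$$

For $v\in\mathbb Z^m$, let $T(v)=\{l:|(G^wv)_l|\ge s^{-40}/2\}$, so that $|T(v)|\le Ks^{160}|v|^2$. Put $m_0=me^{-2(a+1)s^2}$. The number of such vectors with $|v|_1=r\ge1$ is at most $\binom{2m+r}r\le e^{Ks^2(r+m_0)}$. A union bound gives, for all $R$ and $v$,
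$$|R\cap T(v)|\le s^2(|v|_1+m_0)+e^{-cs/2}|T(v)|.\tag{23}$$

Now let $b'\in\mathbb R^m$ satisfy $|b'|_1\le2t^2\bar k$ and $|b'|^2\le4t^3\bar k$. Round the entries of $s^{-30}b'$ independently and without bias to neighbouring integers, and call the result $v$. Then $E|v|_1\le Ks^{-28}\bar k$ and $E|v|^2\le\bar k$.

Suppose that $|(G^wb')_l|>s^{-10}$. Then $X=(G^wv)_l$ has $|EX|>s^{-40}$, and its centered summands are bounded by $s^{-40}$. So $EX^4\le K(EX^2)^2$, and the Paley–Zygmund inequality gives $P\{l\in T(v)\}\ge c$. Averaging (23) over the rounding yields
$$\#\{l\in R:|(G^wb')_l|>s^{-10}\}\le t^{-20}\bar k.\tag{24}$$

*Step 3: the decomposition.* Let $g_0$ be the smallest eigenvalue of $G$. Write $b=b^0+b^1$, where $b^0$ keeps the entries with $|b_j|\le1$ and $|z_j|\le t/2$. Then $z^Tb^0-P_t(b^0)\le-t|b^0|^2/2$.

Split the support of $b^1$ into connected components. Suppose that a component $I$ satisfies
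$$z^Tb_I-P_t(b_I)>g_0|b_I|^2/4.$$
Then $|b_I|\le K|z_I|$ and $P_t(b_I)\le K|z_I|^2$. Every $j\in I$ has $|z_j|>t/2$ or $p_t(|b_j|)\ge t$, so $t|I|\le K|z_I|^2$. Thus $I$ is heavy for a suitable $c_1$.

Let $\mathcal C$ consist of those components that satisfy this inequality and have $\chi_I^2\le s^3$. They have $|I|\le Kt^2$ and $|b_I|\le Kt^{3/2}$. By Step 1, the other components give
$$z^T(b^1-\bar b)-P_t(b^1-\bar b)\le g_0|b^1-\bar b|^2/4+Kme^{-s^3/4}.$$

With $b'=2b^1-\bar b$,
$$|b|_G^2=|b-\bar b|_G^2+2\bar b^TGb^0+\bar b^TGb'.$$
The first term is at least $g_0|b-\bar b|^2$, and the second is at least $-t|b^0|^2-K|b|^2/t$. For $l\in I\in\mathcal C$, put
$$\iota_l=(Gb')_l-(Gb_I)_l=(G^wb')_l-(G^wb_I)_l.$$
Then $|\iota|\le K|b|$ and $|(G^wb_I)_l|\le Kt^{-37}$. By (24), $|\iota_l|\le Kt^{-10}$ for all but $t^{-20}\bar k$ of these indices. Hence
$$\Big|\bar b^TGb'-\sum_{I\in\mathcal C}|b_I|_G^2\Big|=|\bar b^T\iota|\le Kt^{-10}|b|_1+Kt^{3/2}(t^{-20}\bar k)^{1/2}|b|\le Kt^{-7}\bar k.\tag{25}$$
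Adding these bounds proves (10). ∎

### Proof of Theorem 1

Write $u=(u_1,b)=\sqrt n(\beta-\beta^\circ)$. Let $A$ be the support of $b$ and $k=|A|$. By Lemma 2(a), $\min_{j\le d}|\beta_j^\circ|\ge\beta_*/2$, so $J(\beta)\le16|u|^2/(n\beta_*^2)$. By Lemmas 1 and 2(a), uniformly in $L\ge0$,
$$D(u)+L\le K(C_n+\log p)J(\beta)\quad\Longrightarrow\quad L=O_p(p),\quad|u|^2=O_p(M_*^2p).\tag{26}$$
In particular, such $u$ lie in $\mathcal U$. With (8), this shows that $\beta^\circ$ is the unique minimizer of $\ell_c$ among vectors supported in $\alpha_0$.

If $a\tau\le\beta_*/4$, the objective (2) at $\beta$ minus its value at $\beta^\circ$ equals
$$D(u)+P_t(b)-\Lambda(u),\qquad0\le\Lambda(u)\le Kt^2J(\beta)\le\frac{Kt^2|u|^2}{n\beta_*^2},\tag{27}$$
where $\Lambda(u)$ is the penalty saved on the first $d$ coordinates. For $t=O(\sqrt{\log p})$, (6) gives $\Lambda(u)\le\kappa|u|^2/2$, and (26) applies to every minimizer with $L=P_t(b)$.

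Compare such a minimizer with $(-H_{11}^{-1}H_{12}b',b')$, where $|b'|^2=O_p(p)$. If case (i) holds or $k\le\eta m$, then (8) and (9) give
$$Q_t(b)+o_p(|b|^2)\ge Q_t(b')-o_p(|b'|^2).\tag{28}$$

We also need a bound for one cluster. Let $\hat h_j=\max\{h_j,1/(a+1)\}$ and $\hat h_I=\max_{j\in I}\hat h_j$. Since $|b_I|_G\le\hat h_I^{1/2}|b_I|_1$ and $p_t$ is subadditive, $P_t(b_I)\ge p_t(|b_I|_G/\hat h_I^{1/2})$. By (3),
$$\tfrac12|b_I|_G^2+P_t(b_I)\ge\frac{t|b_I|_G}{\hat h_I^{1/2}}+\frac12\Big\{1-\frac1{(a+1)\hat h_I}\Big\}|b_I|_G^2.\tag{29}$$

*Step 1: the path contains $\beta^\circ$.* Take $\bar z=K\sqrt{\log p}\ge|z|_\infty$ and $T=\max(2,4/g_0)\bar z$. At $t=T$, a minimizer has $P_t(b)=O_p(p)$. In case (ii), at most $\eta m$ entries of $b$ therefore exceed one in absolute value. By (8), the objective difference (27) is at least
$$\tfrac12\kappa|u|^2+\sum_j\big\{p_t(|b_j|)-\bar z|b_j|+\tfrac14g_0b_j^2-Kb_j^21(|b_j|\le1)\big\}.$$
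Each summand is nonnegative: use $p_t(|b_j|)=t|b_j|$ if $|b_j|\le t$, and $g_0|b_j|/4\ge\bar z$ otherwise. Hence $u=0$.

For (a) and (b), it remains to show that $\beta=\hat\beta_\tau$ and $\mathrm{GIC}(\beta)\le\mathrm{GIC}(\beta^\circ)$ force $u=0$, simultaneously for all $\tau$.

*Step 2: proof of (a).* Such a $\beta$ satisfies $2D(u)+C_nk\le C_nJ(\beta)$. By (26), $u\in\mathcal U$ and $k=O_p(p/C_n)$, so the last term of (8) vanishes. Also $C_nJ(\beta)\le\kappa|u|^2$. Therefore
$$C_nk+\kappa|u|^2\le2z^Tb-\{1-o_p(1)\}|b|_G^2\le\{1+o_p(1)\}\chi_A^2.\tag{30}$$
If $k=0$, then $u=0$. If $k\ge1$ and $C_n\ge(2+\delta)\log m$, then (30) contradicts Lemma 3(a) applied with $\delta/2$. This proves (a).

For (b), pass to subsequences and use (a). We may then assume that $C_n\le\{2+o(1)\}\log m$, so that $C_n^*<2\log m$. Suppose that $k\ge1$, and define $t_1$ by $(a+1)t_1^2=C_n/(1+\delta/2)$. We obtain a contradiction in each of three ranges of $t$.

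*Step 3: $t>T$.* Let $\Gamma=z^Tb-g_0|b|^2/4$. By (30) and (8), $\Gamma\ge\kappa|u|^2/2$ and $D(u)\ge-\Gamma$. Entries with $|b_j|>t$ contribute nonpositively to $\Gamma$, so $\Gamma\le\bar zP_t(b)/t$. Hence
$$D(u)+P_t(b)\ge\kappa t|u|^2/(4\bar z).$$
Comparison with $(u_1,0)$, together with (9), bounds the left side by $K|u|^2$. Thus $t\le K\bar z/\kappa=o(\sqrt n\beta_*)$, and (27) applies. Comparison with $u=0$ then gives $\kappa n\beta_*^2\le Kt\bar z\le K\bar z^2/\kappa$, contradicting (6).

*Step 4: $t\le t_1$.* We have $Q_t\ge Q_{t_1}$. Lemma 3(c) at $t_1$ and (28) give $\chi_A^2\ge me^{-(1-c)C_n/2}$ for a constant $c>0$. On the other hand, (30) and Lemma 3(a) show that $w=\log(m/k)\ge\{1-o_p(1)\}C_n/2$. Hence
$$\chi_A^2\le3mwe^{-w}\le me^{-\{1-o_p(1)\}C_n/2},$$
a contradiction.

*Step 5: $t_1\le t\le T$.* Put $x=(a+1)t^2$ and $x'=x/(1+\delta/4)$, so that $x'>C_n^*$. Since $\Phi$ is convex and $C_n^*<2\log m$, we have $\Phi(x')>1$. By (A4), the hard terms contribute $o(1)$ to $\Phi(x')$, and each soft term grows by a factor of at least $e^{c(x-x')}$ from $x'$ to $x$. Therefore
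$$\sum_je^{-t^2/(2h_j)}=me^{-x/2}\Phi(x)\ge me^{-x/2+ct^2}.\tag{31}$$

By (30) and Lemma 3(a), $|b|^2\le K\chi_A^2\le Kt^2\bar k$. Fix a small $\delta_1>0$. Apply Lemma 4 with $\delta_1/2$ in place of $\delta$, with $L_j=(1+\delta_1)^2/h_j$ for soft $j$, and with $L_j=(1-\delta_1)^2(a+1)$ for hard $j$. Each $I\in\mathcal C$ falls into one of four cases.

- If $I$ is rare, then $Q_t(b_I)\le\chi_I^2-|b_I|_G^2/4$.
- If $|b_I|_\infty\le t$, then $Q_t(b_I)\le|y_I||b_I|-|b_I|_G^2/2$.
- If $I$ is not rare and is entirely hard, then (29) gives $Q_t(b_I)\le-\delta_1|b_I|_G^2/2$.
- Otherwise $I$ is not rare, contains a soft index, and has $|b_I|_G\ge ct$. Then (29) and (A4) give $Q_t(b_I)\le K\delta_1t|b_I|_G-c|b_I|_G^2\le-c|b_I|_G^2/2$.

For small $\delta_1$, (31) shows that both $me^{-(a+1)t^2}$ and the right side of (11) are at most $e^{-ct^2}\sum_je^{-t^2/(2h_j)}\le t^{-3}\tilde\nu$. So (10) gives
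$$Q_t(b)\le|y_A||b|-c|b|^2+Kt^{-3}(k+\tilde\nu).$$
For a small constant $c'$, (3) gives $Q_t(c'y)\ge c|y|^2$. Using this in (28),
$$t^2(|y|^2+|b|^2)\le Kt^2|y_A|^2+K(k+\tilde\nu)/t.$$

By Lemma 3(b), $t^2|y_A|^2\le t^2\sqrt k|y|_4^2=O_p(\sqrt{k\tilde\nu})$ and $\tilde\nu=O_p(1+t^2|y|^2)$. Since $k\ge1$ and $t\ge t_1\to\infty$, it follows that $\tilde\nu=O_p(k)$. Then $t^2(|y|^2+|b|^2)=O_p(k)$, and
$$z^Tb\le t\sqrt k|b|+|y||b|=O_p(k).$$
This contradicts (30), because $C_n\to\infty$. Part (b) is proved.

*Step 6: proof of (c).* Choose $t$ with $x=(a+1)t^2=(1-\delta/2)C_n^*$, so that $t\to\infty$. Put $\mu=me^{-x/2}$, and let $\mathcal S$ be the set of soft indices. From $\Phi(C_n^*)\le1$ and (A4),
$$|\mathcal S|\le me^{-ct^2},\qquad\sum_{j\in\mathcal S}e^{-t^2/(2h_j)}\le\mu e^{-ct^2}.\tag{32}$$

Let $u$ correspond to $\hat\beta_\tau$. By (28) and Lemma 3(c), $Q_t(b)+o_p(|b|^2)\ge\mu e^{-o_p(t^2)}$. Lemma 3(a) then gives
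$$k\ge\mu e^{-o_p(t^2)},\qquad\bar k\le2k,\qquad|b|^2\le Kt^2k.$$
By (26), $|u|^2=O_p(p)=o_p(n\beta_*^2)$. So $\Lambda$ vanishes at $u$ and at the other points used below. Stationarity in $u_1$ and the Hessian bound in Lemma 2(c) give
$$\nabla_bD(u)=Gb-z+o_p(|b|).\tag{33}$$
We show that only $o_p(k)$ indices have $0<|b_j|<at$.

First, no hard index does. Move $b_j$ while changing $u_1$ by $-H_{11}^{-1}H_{12}$ times the change in $b$. Along this line, the second derivative of $D$ is $h_j+o_p(1)\le\bar h$ for a constant $\bar h<1/(a+1)$. If $0<|b_j|\le t$, the outward derivative of $D$ is $-t$. An outward step of length $t/\bar h$ then changes the objective by at most $-t^2/(2\bar h)+(a+1)t^2/2<0$. If $t<|b_j|<at$, the objective has second derivative at most $\bar h-1/(a-1)<0$. Both contradict minimality.

Next, let $\mathcal S^+$ consist of $\mathcal S$ and its neighbours in the graph from the proof of Lemma 4. By (32), $|\mathcal S^+|\le me^{-ct^2}$. Fix a small $\delta_0$, and let $0<\delta_1<\delta_0$. Apply Lemma 4 with $\delta_1/2$ in place of $\delta$, with $L_j=(1-\delta_0)^2/\hat h_j$ on $\mathcal S^+$, and with $L_j=(1+\delta_1)^2(a+1)$ elsewhere.

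By (32), the right side of (11) is at most $\mu e^{-ct^2}=o_p(k)$. Rare clusters satisfy $Q_t(b_I)\le\chi_I^2-|b_I|_G^2/4$. For the others, (29) gives
$$Q_t(b_I)\le\begin{cases}-\delta_0|b_I|_G^2/2&\text{if }I\cap\mathcal S^+\ne\emptyset,\\ \delta_1\{|b_I|_G^2/2+P_t(b_I)\}&\text{otherwise.}\end{cases}$$
Let $b^f$ be the part of $\bar b$ on clusters that miss $\mathcal S^+$. Then (10) gives $|b-b^f|^2\le\{K\delta_1+o_p(1)\}t^2k$, with $K$ free of $\delta_1$. As $\delta_1$ is arbitrary, $|b-b^f|=o_p(t\sqrt k)$. In particular, only $o_p(k)$ soft indices have $|b_j|>t$.

By (21) and (32), only $o_p(k)$ soft indices have $|z_j|>(1-\delta_0)t$. Let $B$ be the set of remaining soft indices with $0<|b_j|\le t$, and let $v=\mathrm{sign}(b_B)$. Stationarity on $B$ and (33) give
$$\delta_0t|B|\le|v^TGb|+o_p(tk)\le|v^TGb^f|+o_p(tk).$$
On the support of $b^f$ we have $Gv=G^wv$. Apply (24) to $v$ and argue as in (25), using $|Gv|\le K\sqrt k$. This gives $|v^TGb^f|\le Kt^{-7}\bar k$, so $|B|=o_p(k)$.

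It follows that $2P_t(b)\ge\{1-o_p(1)\}xk$. Comparison with $u=0$ gives $D(u)\le-P_t(b)$. Hence
$$\mathrm{GIC}(\hat\beta_\tau)-\mathrm{GIC}(\beta^\circ)\le[C_n-\{1-o_p(1)\}x]\,k<0.$$
Since $\beta^\circ$ has the smallest GIC among vectors with support $\alpha_0$, this proves (c). ∎

### Proof of Proposition 1

We use the labels (E1)–(E6) of Zheng and Wu (2020). Their eigenvalue condition (E2) gives (A1), since $V=\sigma^2\Sigma$. By independence, their sub-Gaussian condition (E6) bounds every moment of $\epsilon_i$ and of $v^TX_i$, uniformly in unit $v$. Their growth condition (E3) then gives (A2)(i) with $q=16k$. As $C_n=o(\sqrt n)$ and $d=o(\sqrt n)$, the first alternative in (A3) holds once we show that $\liminf\beta_*>0$.

Suppose that $\beta_*\to0$ along a subsequence. Let $\beta$ be $\beta_0$ with its smallest nonzero entry set to zero, and write $U_i=U_i(\beta)$. Their sample mean satisfies $|\bar U|=o_p(1)$, and
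$$\sum_i\log(1+\lambda^TU_i)\le n\lambda^T\bar U-\tfrac14\sum_i\min\{(\lambda^TU_i)^2,1\}.$$
On a sphere $|\lambda|=r$ with $r$ small and fixed, each term of the last sum has mean at least $cr^2-Kr^4>0$. By symmetrization and contraction, their average is uniformly within $o_p(1)$ of its mean. The concave function on the left is thus negative on the sphere, and $\ell_c(\beta)\le nr|\bar U|=o_p(n)$. This contradicts their condition (E5), which requires $\ell_c\ge cn$ on every underfitted model. ∎
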